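# Region-Based Active Learning with Unknown Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based active learning divides a label budget among the cells of a given partition, each with a given hypothesis set. We determine the cost of being given neither. We first introduce a search procedure in which every verified local improvement pays for further trials nearby. On top of it we build an algorithm, SPIRAL, that competes with every tree-structured partition from a dictionary of regions and every assignment of black-box learners to its cells. The guarantee holds for any bounded loss, with no assumption on the labels and with coefficient one on the comparator's risk. The excess risk is governed by the usual allocation problem with one change: the internal nodes of the tree must also receive labels, each according to an explicit learning curve inherited from its leaves. We prove a matching lower bound for every tree in a balanced hierarchy and all learning curves no faster than the inverse square root, up to factors polynomial in the depth and in the logarithm of the budget. Choosing the regions thus turns out to be essentially free, whereas choosing their hypothesis sets can cost a polynomial factor in labels.

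## 1 Introduction

Labels are usually the expensive part of a training set, and they are not equally useful everywhere. Some parts of the input space are served well by a simple predictor, while others repay a large annotation effort. Can a learner find out where to spend its labels without exhausting its budget in the search?

The general theory of agnostic active learning addresses this question for a fixed hypothesis set. Disagreement-based algorithms [Balcan et al., 2006, Beygelzimer et al., 2009] save labels when the disagreement coefficient [Hanneke, 2007] is small. Soltani Moakhar et al. [2026] develop this approach for decision trees. Hanneke [2025] removed the coefficient from the leading term of the label complexity, which is then proportional to the VC dimension. Price and Zhou [2023] come within a factor $\log|\mathcal H|$ of the optimal number of labels when the target error is a large enough multiple of the best-in-class error. For predictors assembled from $n$ regions, both the dimension and $\log|\mathcal H|$ grow at least linearly in $n$.

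Cortes et al. [2019] proposed to work with the regions directly. Given regions of masses $\mathsf p_k$ and hypothesis sets of complexities $c_k$, their algorithm ORIWAL runs one learner per region and divides a budget $T$ by solving

$$\min_{\sum_kT_k\le T}\ \sum_k\mathsf p_k\sqrt{\frac{c_k}{T_k}}=\frac1{\sqrt T}\Big(\sum_k\mathsf p_k^{2/3}c_k^{1/3}\Big)^{3/2}.\tag{1}$$

This can be polynomially smaller than the value of the proportional allocation $T_k=\mathsf p_kT$. They left open how to choose the regions, how to choose their hypothesis sets, and whether regions can be split or merged adaptively.

Existing methods for choosing partitions do not attain (1). ARBAL [Cortes et al., 2020] splits a region when a single split yields a certified gain. Its guarantee refers to the splits it made, rather than to the best partition. Passive tree learners do compete with the best partition [Donoho, 1997, Scott and Nowak, 2006], but they are tied to proportional sampling. Hierarchical sampling [Dasgupta and Hsu, 2008, Kpotufe et al., 2015] relies on nearly pure clusters. In regression, Castro et al. [2005] and Bull [2013] obtain faster rates when fine structure is visible at coarser scales. Carpentier and Munos [2013] select both strata and an allocation, for the task of estimating a single integral.

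The agnostic problem offers few such clues. A region with high loss may admit no improvement. An improvement may be invisible until a region has been split many times. Real improvements may also be so scattered that finding them costs more than they are worth, and they can then distract a top-down search from the profitable ones.

We answer the three questions of Cortes et al. [2019] for any dictionary of candidate regions with small overlap. Our algorithm, SPIRAL, treats the local learners as black boxes and is told nothing about their learning curves. For finite hypothesis sets, its excess risk relative to any tree-structured partition is, up to logarithmic and overlap factors,

$$\frac1{\sqrt T}\Big(\sum_{\text{nodes }U}\mathsf p_U^{2/3}\,\bar c_U^{\,1/3}\Big)^{3/2},\tag{2}$$

where $\bar c_U$ is the mass-weighted average complexity of the leaves below $U$. With a common hypothesis set, (2) is within a power of the depth of (1). With different hypothesis sets it can be much larger, and we show that no algorithm can avoid this.

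Several ingredients are borrowed. Trying many locations cheaply and a few thoroughly goes back to Levin [1987] and underlies Hyperband [Li et al., 2018]. Sampling near earlier discoveries is the idea of adaptive cluster sampling [Thompson, 1990]. Improving a predictor by verified patches appears in Globus-Harris et al. [2022] and Tosh and Hsu [2022]. Our lower bound uses a soft-covering argument in the spirit of Wyner [1975]. The new elements are the rule that finances the search, the learning curves of internal nodes, and the two bounds showing that these curves determine the cost.

Section 2 sets up the problem. Section 3 describes the search procedure, and Section 4 gives SPIRAL and its guarantees. Section 5 contains the lower bound, and Section 6 lists open questions. Proofs are collected in the appendices.

## 2 Preliminaries

**Definitions.** Examples are drawn i.i.d. from a distribution on $\mathcal X\times\mathcal Y$, and the loss is $\ell\colon\mathcal Z\times\mathcal Y\to[0,1]$. For $B\subseteq\mathcal X$, let $\mathsf p_B=\mathbb P(x\in B)$ and $R_B(h)=\mathbb E[\ell(h(x),y)\mid x\in B]$. We write $R=R_{\mathcal X}$. We assume the usual measurability conditions and ignore null sets.

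A *dictionary* consists of $\omega$ finite partitions of $\mathcal X$, called *layers*, one of which is $\{\mathcal X\}$. Their cells are the *regions*. Every point, and every region, is contained in at most $\omega$ regions. For example, one may take an initial partition, build a tree of merges above it and trees of splits below it, and use the levels as layers. Layers need not be nested.

**Learning scenario.** The learner observes an unlimited i.i.d. stream of points and may request at most $T$ labels. We take the marginal distribution as known. It is used only through the masses of regions and a normalizing constant in Section 3, neither of which involves labels.

The learner can call $J$ *local learners*. The call $\mathcal L_j(B,m)$ observes fresh points falling in $B$, requests at most $m$ labels, and returns a predictor on $B$. Local learners may be passive or active. A basic example is empirical risk minimization (ERM) over a finite set $\mathcal H$. By Hoeffding's inequality, with probability at least $1/2$ its excess risk on $B$ is at most

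$$\sqrt{c(\mathcal H)/m},\qquad c(\mathcal H)=2\log(4|\mathcal H|).\tag{3}$$

**Plans.** A *plan* $\Pi$ is a finite binary tree of regions with root $\mathcal X$, in which each internal node is the disjoint union of its children. We use $A$ for leaves and $U$ for arbitrary nodes. Each leaf carries a target risk $r_A\in[0,1]$ and a nonincreasing *learning curve* $\phi_A\colon(0,\infty]\to[0,1]$, with $\lim_{m\to\infty}\phi_A(m)=\phi_A(\infty)=0$. We require:

- **(P1)** For each integer $m\ge1$, some $j$ satisfies $\mathbb P[R_A(\mathcal L_j(A,m))\le r_A+\phi_A(m)]\ge1/2$.
- **(P2)** For all $m>0$, $\ \phi_A(m)\ge\min\{1,\max\{\sqrt{v_A/m},\,1/m\}\}$.

Condition (P2) accounts for the cost of comparing two predictors, and any curve can be raised to meet it. For a general loss, $v_A=r_A$. If the loss satisfies $|\ell(z,y')-\ell(z',y')|\le\kappa(\ell(z,y)+\ell(z',y))$ for all $z,z',y,y'$, we may take $v_A=\min\{r_A,\kappa r_A^2\}$. The zero-one loss has $\kappa=1$.

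The risk of the plan is $r(\Pi)=\sum_A\mathsf p_Ar_A$. A learner that is told the plan faces the following generalization of (1):

$$\mathcal E^{\rm known}_\Pi(T)=\inf\Big\{\sum_{\text{leaves }A}\mathsf p_A\phi_A(T_A):\ T_A>0,\ \sum_AT_A\le T\Big\}.$$

To describe a learner that is not told the plan, we give a learning curve to every node:

$$\phi_U(t)=\sup\Big\{\sum_{A\subseteq U}\frac{\mathsf p_A}{\mathsf p_U}\phi_A(m_A):\ m_A\in(0,\infty],\ \sum_{A\subseteq U}\frac{\mathsf p_A}{\mathsf p_U}\frac1{m_A}\le\frac1t\Big\}.\tag{4}$$

This is the worst excess risk on $U$ when the weighted harmonic mean of its leaves' sample sizes is at least $t$. For a leaf, (4) returns the original curve. Our central quantity is

$$\mathcal E_\Pi(T)=\inf\Big\{\sum_{\text{nodes }U}\mathsf p_U\phi_U(T_U):\ T_U>0,\ \sum_UT_U\le T\Big\}.\tag{5}$$

Both $\phi_U$ and $\mathcal E_\Pi$ are nonincreasing. Taking all $m_A=t$ in (4) gives

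$$\phi_U(t)\ge\min\{1,1/t\},\qquad\mathcal E_\Pi(T)\ge\phi_{\mathcal X}(T)\ge\min\{1,1/T\}.\tag{6}$$

## 3 Self-Financing Search Algorithm

This section describes SEARCH, which looks for regions on which a fixed predictor $f$ can be improved. It has a nominal budget $N\ge1$, an integer confidence parameter $L\ge2$, and a target gain $\theta>0$.

Improvements are verified by a routine COMPARE$(f,h,B,m)$, which uses the querying rule of Beygelzimer et al. [2009]. Let

$$\Delta(x)=\sup_y|\ell(f(x),y)-\ell(h(x),y)|,\qquad\rho=\mathbb E[\Delta(x)\mid x\in B].$$

If $\rho=0$, the routine returns $0$. Otherwise it requests the label of each arriving $x\in B$ with probability $\Delta(x)$, and records

$$Z=\rho\,\frac{\ell(f(x),y)-\ell(h(x),y)}{\Delta(x)}\in[-1,1].$$

The records are i.i.d. with mean $\nu=R_B(f)-R_B(h)$. Let $\sigma^2$ be their variance. From $n\ge2$ records, the empirical Bernstein inequality [Maurer and Pontil, 2009, Theorems 4 and 10] yields a statistic $\hat\nu$ with $\nu-O(\sigma\sqrt{L/n}+L/n)\le\hat\nu\le\nu$, except with probability $e^{-L}$. COMPARE returns this statistic for $n=C_0Lm$. The absolute constant $C_0$ is chosen so that, with probability at least $1-e^{-L}$,

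$$\nu-\frac1{10}\Big(\frac\sigma{\sqrt m}+\frac1m\Big)\le\hat\nu\le\nu.\tag{7}$$

For each region $B$, SEARCH stores the largest gain $g_B$ certified so far. These gains determine the *credit* of every region $U$ in the dictionary:

$$t_U=N\Big(1_{U=\mathcal X}+\frac1\theta\sum_{B\subseteq U}g_B\Big).$$

A *task* is a triple $(U,m,i)$, where $U$ is a region, $m\in\{1,2,4,\dots\}$ and $i$ is a positive integer. The task is *authorized* when $i\le8Lt_U/m$. Initially only $\mathcal X$ has credit. Each discovery then funds trials in all the regions that contain it.

**Algorithm 1** SEARCH$(f,\theta)$

```
g_B ← 0 for every region B
while Σ_B g_B < θ and some authorized task has not been run do
    pick such a task (U, m, i) and draw a fresh point x from U
    for each region B containing x, and each j ∈ [J], do
        h ← L_j(B, m)
        g ← p_B · COMPARE(f, h, B, m)
        if g > g_B then (g_B, h_B) ← (g, h)
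    end for
end while
Return the pairs (g_B, h_B) with g_B > 0, and G = Σ_B g_B
```

**Theorem 1 (SEARCH).** *SEARCH makes $O(J\omega^2L^2N\log(LN))$ label requests and calls to COMPARE. For any fixed plan $\Pi$, with probability at least $1-(2N+1)e^{-L}$,*

$$G\ge\min\Big\{\theta,\ \tfrac14\big(R(f)-r(\Pi)\big)-2\mathcal E_\Pi(N)-2\theta\Big\}.$$

The proof identifies a core of improvable leaves in which finding any one leads to finding all of them. Unrelated discoveries do no harm, because they pay for the trials they trigger and never reduce any region's credit.

## 4 Learning with Unknown Regions

### 4.1 The SPIRAL Algorithm

SPIRAL (Self-financing Patch Insertion for Region-based Active Learning) alternates between searching and patching. The right target $\theta$ is unknown, so it tries every scale. Patches may overlap, so it applies only those of one layer. Below, $C$ is a sufficiently large absolute constant.

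**Algorithm 2** SPIRAL$(T,\delta)$

```
L ← ⌈log(2T²/δ)⌉;   N ← T / (C J ω³ L⁵);   f ← any predictor
if N ≤ 1 then Return f
for ⌈32 ω log N⌉ rounds do
    run SEARCH(f, θ) for each θ ∈ {1, 1/2, 1/4, ...} with θ ≥ 1/N
    keep the run with the largest G
    choose the layer whose cells have the largest total gain in that run
    replace f by h_B on each cell B of that layer with g_B > 0
end for
Return f
```

### 4.2 Theoretical Analysis

The following is our main guarantee.

**Theorem 2 (SPIRAL).** *For any distribution and any $\delta\in(0,1)$, SPIRAL requests at most $T$ labels. With probability at least $1-\delta$, its output $h_T$ satisfies*

$$R(h_T)\le\inf_\Pi\Big\{r(\Pi)+32\,\mathcal E_\Pi\Big(\frac T{CJ\omega^3L^5}\Big)\Big\},\qquad L=\Big\lceil\log\frac{2T^2}\delta\Big\rceil.$$

The infimum ranges over partitions, local learners and learning curves together. A curve need only be valid for the actual distribution. If a local learner happens to converge quickly on some region, SPIRAL benefits without being told.

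When all the leaves have the same curve, the internal nodes add almost nothing.

**Corollary 3.** *Suppose that the leaves of $\Pi$ share a curve $\phi$, and that $s\mapsto\phi(1/s)$ is concave on $[0,\infty)$. Then $\mathcal E_\Pi(T)\le\omega\,\mathcal E^{\rm known}_\Pi(T/\omega)$.*

The concavity condition holds for $\min\{1,(c/m)^\alpha\}$ with $0<\alpha\le1$, and for $\min\{1,\sqrt{c/m}+b/m\}$. For unequal curves of the latter form, the bound is also explicit.

**Corollary 4.** *Suppose that $\phi_A(m)\le\sqrt{c_A/m}+b_A/m$, with $c_A,b_A\ge0$. Let $\bar c_U=\sum_{A\subseteq U}\mathsf p_Ac_A/\mathsf p_U$ and $b_U=\max_{A\subseteq U}b_A$. Then*

$$\mathcal E_\Pi(T)\le\sqrt{\frac2T}\Big(\sum_U\mathsf p_U^{2/3}\bar c_U^{\,1/3}\Big)^{3/2}+\frac2T\Big(\sum_U\sqrt{\mathsf p_Ub_U}\Big)^2.$$

Taking $b_A=0$ and $c_A$ as in (3) gives (2). For the zero-one loss, (P2) allows $c_A$ to scale with $r_A^2$, so the corollary also covers the first-order rates of active local learners.

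Because layers need not be nested, the hierarchy itself can be left open. The next result covers axis-aligned trees, the kind built by ARBAL, with arbitrary thresholds and depth.

**Corollary 5.** *Let $\mathcal X=\{0,\dots,2^q-1\}^d$ with $q\ge1$ and any marginal, and let $\mathcal H$ be finite. Run SPIRAL with ERM over $\mathcal H$ and the dictionary of dyadic boxes. With probability at least $1-\delta$, every axis-aligned decision tree, with leaves $\mathcal X_1,\dots,\mathcal X_n$ of masses $\mathsf p_1,\dots,\mathsf p_n$, satisfies*

$$R(h_T)\le\sum_k\mathsf p_k\min_{h\in\mathcal H}R_{\mathcal X_k}(h)+\frac{O\big((2q)^{7d/2}L^{5/2}\big)}{\sqrt T}\Big(\sum_k\mathsf p_k^{2/3}c(\mathcal H)^{1/3}\Big)^{3/2}.$$

In fixed dimension, this is bound (1) for the best tree, up to factors polynomial in $L$ and the bit precision.

### 4.3 Discussion

Up to factors of $\omega$, the cost $\mathcal E_\Pi$ lies between the costs of optimal and proportional allocation on a known partition:

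$$\mathcal E^{\rm known}_\Pi(T)\le\mathcal E_\Pi(T)\le\omega\sum_A\mathsf p_A\,\phi_A(\mathsf p_AT/\omega).$$

The first inequality drops the internal nodes. For the second, set $T_U=\mathsf p_UT/\omega$, so that the constraint in (4) forces $m_A\ge\mathsf p_AT/\omega$.

Both ends occur. In a hierarchy whose splits halve the mass, follow one path down to a cell of mass $1/k$. Give every sibling along the path a hypothesis set of constant complexity. Complete the plan in one of two ways:

- **(a)** Split the last cell into $k^2$ equal leaves of constant complexity.
- **(b)** Keep it whole and give it a hypothesis set of complexity $k^2$.

In either case, (1) equals $\epsilon$ at a budget of order $1/\epsilon^2$, while the bound for proportional allocation requires order $k/\epsilon^2$. By Corollary 3, SPIRAL competes with plan (a) using $\widetilde O(1/\epsilon^2)$ labels, without knowing which cell matters. Section 5 shows that plan (b) can require $\widetilde\Omega(k/\epsilon^2)$ labels.

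The savings can also change the rate of convergence. Take the zero-one loss and the uniform marginal on $[0,1]^d$, with $d\ge3$ fixed. Consider a classifier whose boundary meets $O(k^{d-1})$ grid cubes of side $1/k$, for every dyadic $k$. Refining only these cubes by cyclic midpoint splits gives a plan with constant predictors, approximation error $O(1/k)$, and $\sum_A\mathsf p_A^{2/3}=O(k^{d/3-1}\log k)$. With $k\approx T^{1/(d-1)}$, SPIRAL comes within $\widetilde O(T^{-1/(d-1)})$ of that classifier's risk under arbitrary labels. The passive minimax rate for such boundaries is $T^{-1/d}$, up to logarithmic factors [Scott and Nowak, 2006].

## 5 Lower Bound

We now show that (5) is the right quantity for each tree and each family of curves separately. The bound applies even to a learner that knows the tree and the curves, and lacks only their placement in the hierarchy.

Let $\mathcal X=\{0,1\}^{\omega-1}\times[Q]$ carry the uniform marginal, with labels $\pm1$ and the zero-one loss. The regions are the sets obtained by fixing a prefix of the bits. A *placement* is a bijection $\pi$ of $\mathcal X$ that maps each region to a region of the same depth. The value of (5) depends only on the tree and its curves, and is unaffected by $Q$ or by a placement.

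**Theorem 6.** *There is an absolute constant $C'$ with the following property. Fix $\omega$ and $T$, and let $\Lambda=\omega+\log T$. Fix any binary tree of prefix regions as in Section 2, and any learning curves on its leaves with $\phi_A(m)\ge\min\{1,\sqrt{C'\Lambda/m}\}$. Let $\mathcal E$ be given by (5).*

*Then there exist $Q$ and hypothesis sets $\mathcal H_A$, of which only $O(\Lambda)$ are distinct, with $c(\mathcal H_A)\le\sup_{m<\infty}m\,\phi_A(m)^2$, such that the following holds. For every active learner that requests at most $T$ labels, there are a labeling of $\mathcal X$ and a placement $\pi$ for which:*

1. *On each region $\pi A$, ERM over $\mathcal H_A$ satisfies (P1) with curve $\phi_A$ and target $r_A=\min_{h\in\mathcal H_A}R_{\pi A}(h)$.*
2. *The learner's output, which may be any classifier, satisfies*

$$\mathbb E\,R(h_T)\ge\sum_A\mathsf p_Ar_A+\frac{\mathcal E(C'\omega T)}{12\,\omega}.$$

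The placed tree is a plan, so Theorem 2 applies to it with $J=O(\Lambda)$. The two theorems therefore agree up to factors polynomial in $\omega$ and $\log T$, in the budget and in the excess risk. A single algorithm is nearly optimal for all these plans at once.

For $\phi_A(m)=\min\{1,\sqrt{c_A/m}\}$, the hard hypothesis sets have complexity at most $c_A$. Consider plan (b), with its complexities multiplied by $C'\Lambda$, and let $A$ be its complex leaf. In (4), take $m_A=t/k$ and all other sizes infinite. This gives

$$\mathcal E(t)\ge\phi_{\mathcal X}(t)\ge\min\{1/k,\sqrt{k/t}\}.$$

Expected excess risk $\epsilon<1/(12\omega k)$ thus requires $\Omega(k/(\omega^3\epsilon^2))$ labels. The contrast with plan (a) has a simple explanation. The value of splitting a cell can be assessed on a few of its pieces. The value of a rich hypothesis set may remain invisible until enough labels have been spent to fit it.

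## 6 Conclusion

The cost of region-based active learning with unknown regions is described by an allocation problem over all the nodes of a tree. SPIRAL attains this cost with arbitrary local learners, and Theorem 6 shows that it cannot be substantially improved.

Several questions remain. Our overhead is polynomial in the overlap of the dictionary, which makes it exponential in the dimension in Corollary 5. Can it be made polynomial for axis-aligned trees? The lower bound covers curves no faster than $m^{-1/2}$, and the upper bound covers curves no faster than $1/m$. What is the exact cost when local learners converge exponentially fast? Finally, we have not optimized the logarithmic factors or evaluated the algorithm empirically.

## A Proof of SEARCH

Fix $f$ and a plan. For each leaf, let

$$\gamma_A=\max\{0,R_A(f)-r_A\},\qquad w_A=\mathsf p_A\gamma_A/4,$$

and write $w(K)=\sum_{A\in K}w_A$. Note that $\sum_Aw_A\ge(R(f)-r(\Pi))/4$.

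If $\gamma_A>0$, let $m_A$ be the least element of $\{1,2,4,\dots\}$ with $\phi_A(m_A)\le\gamma_A/2$. Since $\phi_A(1)=1$, we have $m_A\ge2$ and

$$\phi_A(m_A/2)>\gamma_A/2.\tag{8}$$

Every task uses fresh data, and the law of its outcome depends only on $f$, $U$ and $m$. We may therefore draw the outcomes of all tasks independently in advance. A task *finds* $A$ if its size is $m_A$, its point lies in $A$, and it certifies a gain of at least $w_A$ on $A$.

**Lemma 7.** *Suppose $\gamma_A>0$. Given that its point lies in $A$, a task of size $m_A$ finds $A$ with probability at least $1/3$.*

*Proof.* Write $m=m_A$ and $\gamma=\gamma_A$. By (P1), one of the local learners returns, with probability at least $1/2$, a predictor $h$ with $R_A(h)\le r_A+\gamma/2$. For this $h$ we have $\nu\ge\gamma/2$ and

$$s:=R_A(f)+R_A(h)\le4\max\{r_A,\gamma\}.$$

Let $\xi=\ell(f(x),y)-\ell(h(x),y)$. Requested points have density $\Delta/\rho$ relative to the marginal on $A$, and $|\xi|\le\Delta$. With the convention $0/0=0$,

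$$\sigma^2\le\mathbb EZ^2=\rho\,\mathbb E[\xi^2/\Delta\mid x\in A]\le\rho\,\mathbb E[|\xi|\mid x\in A]\le\rho s.$$

Here $\rho\le1$, and also $\rho\le\kappa s$ when $\kappa$ exists. Hence $\sigma^2\le\max\{16v_A,4\gamma\}$.

Since $\phi_A(m)\le\gamma/2<1$, condition (P2) gives $v_A/m\le\gamma^2/4$ and $1/m\le\gamma/2$. Thus $\sigma/\sqrt m+1/m\le5\gamma/2$, and (7) implies $\hat\nu\ge\gamma/4$. The overall probability is at least $(1-e^{-L})/2\ge1/3$. □

The next lemma explains the harmonic mean in (4).

**Lemma 8.** *Let $K$ be a fixed set of leaves contained in a node $U$, all with $\gamma_A>0$, such that $w(K)>\mathsf p_U\phi_U(t)$. With probability at least $1-e^{-L}$, some task $(U,m,i)$ with $i\le8Lt/m$ finds a leaf of $K$.*

*Proof.* Assign the size $m_A/2$ to each $A\in K$, and size $\infty$ to the other leaves of $U$. By (8), the objective in (4) then exceeds $2w(K)/\mathsf p_U>\phi_U(t)$. This assignment must therefore violate the constraint in (4):

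$$\sum_{A\in K}\frac{\mathsf p_A}{\mathsf p_U}\frac1{m_A}>\frac1{2t}.$$

The leaves are disjoint. By Lemma 7, the success probabilities of the tasks in question thus sum to at least

$$\frac13\sum_{A\in K}\frac{\mathsf p_A}{\mathsf p_U}\Big\lfloor\frac{8Lt}{m_A}\Big\rfloor\ge\frac{4L-1}3\ge L.$$

The tasks are independent, so they all fail with probability at most $e^{-L}$. □

*Proof of Theorem 1.* **Cost.** Whenever a task starts, $G<\theta$. At that moment $t_U\le2N$ for every region, and $\sum_Ut_U\le(1+\omega)N\le2\omega N$. Credits never decrease. Therefore at most $16L\omega N/m$ tasks of size $m$ are run, and only sizes $m\le16LN$ occur. A task of size $m$ uses at most $\omega J(1+C_0L)m$ labels and $\omega J$ comparisons. Summing over the sizes gives the stated bound.

**The core.** Fix an allocation $(T_U)$ to the nodes of the plan with $\sum_UT_U\le N$. Set

$$\lambda_U=\mathsf p_U\phi_U(T_U)+\theta T_U/N.$$

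We define deterministic sets $K_U$ of leaves from the bottom up. For a leaf, $K_A=\{A\}$ if $\gamma_A>0$, and $K_A=\emptyset$ otherwise. A child $U'$ of an internal node $U$ is *kept* if $w(K_{U'})>\lambda_U$. The set $K_U$ is the union of the sets $K_{U'}$ over the kept children. At most $2\lambda_U$ is discarded at $U$, so

$$w(K_{\mathcal X})\ge\sum_Aw_A-2\sum_{U\text{ internal}}\lambda_U.\tag{9}$$

Apply Lemma 8 to $(K,U,t)=(K_{U'},U,T_U)$ for every kept child $U'$ of every internal node $U$. If $w(K_{\mathcal X})>\lambda_{\mathcal X}$, also apply it to $(K_{\mathcal X},\mathcal X,T_{\mathcal X})$.

When $T_U\le1$, (6) gives $\lambda_U\ge\mathsf p_U$, so $U$ has no kept child. At most $N$ nodes have $T_U>1$. The lemma is therefore applied at most $2N+1$ times. Assume from now on that all these applications succeed.

**Propagation.** If SEARCH ends with $G\ge\theta$, there is nothing to prove. Otherwise, every task authorized by the final credits has been run. Let $F$ be the set of leaves whose final gain satisfies $g_A\ge w_A$. We claim that, for every node $U$,

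$$K_U\cap F\ne\emptyset\quad\Longrightarrow\quad K_U\subseteq F.\tag{10}$$

This is immediate for leaves. Let $U$ be internal, and suppose that $F$ meets $K_{U'}$ for a kept child $U'$. By induction, $K_{U'}\subseteq F$. The final credit of $U$ then satisfies

$$t_U\ge\frac N\theta\,w(K_{U'})>\frac N\theta\,\lambda_U\ge T_U.$$

If the other child $U''$ is also kept, the task supplied by Lemma 8 for $K_{U''}$ has therefore been run. So $F$ meets $K_{U''}$, and by induction contains it. This proves (10).

The root always has credit at least $N\ge T_{\mathcal X}$. If $w(K_{\mathcal X})>\lambda_{\mathcal X}$, then $F$ meets $K_{\mathcal X}$, and (10) gives $G\ge w(K_{\mathcal X})$. If instead $w(K_{\mathcal X})\le\lambda_{\mathcal X}$, then either $K_{\mathcal X}$ is empty or the root is itself a leaf. In every case, (9) yields

$$G\ge\sum_Aw_A-2\sum_U\lambda_U\ge\tfrac14\big(R(f)-r(\Pi)\big)-2\sum_U\mathsf p_U\phi_U(T_U)-2\theta.$$

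The right side is deterministic, and the failure probability does not depend on the allocation. Continuity of probability lets us pass to the infimum over allocations. □

## B Proofs of SPIRAL

*Proof of Theorem 2.* If $N\le1$, the claim follows from (6). Assume $N>1$.

SPIRAL calls SEARCH $O(\omega L^2)$ times, and each call costs $O(J\omega^2L^3N)$. For $C$ large enough, there are at most $T$ label requests and at most $T$ comparisons. The number of rounds and the quantity $2N+1$ are then also at most $T$.

Except with probability $Te^{-L}$, every comparison satisfies $\hat\nu\le\nu$. On this event, each certified gain is at most the true gain. The cells of a layer are disjoint, and the chosen layer carries at least a $1/\omega$ share of $G$. Every round therefore lowers the risk by at least $G/\omega\ge0$.

Fix a plan, and write $E=\mathcal E_\Pi(N)$, so that $E\ge1/N$. Consider a round that starts with $a:=R(f)-r(\Pi)>32E$. One of the targets tried satisfies $a/32<\theta\le a/16$. For this target,

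$$a/4-2E-2\theta\ge a/4-a/16-a/8=a/16\ge\theta.$$

By Theorem 1, applied conditionally on the past, $G\ge\theta>a/32$ except with probability $Te^{-L}$. The total failure probability, over all comparisons and rounds, is at most $(T+T^2)e^{-L}\le\delta$.

Outside the failure event, $a$ never increases. While it exceeds $32E$, each round replaces it by at most $(1-1/(32\omega))\,a$. Initially $a\le1$. If it exceeded $32E$ at the start of every round, its final value would be at most $1/N\le E$. Hence $R(h_T)\le r(\Pi)+32E$.

The algorithm does not depend on $\Pi$, and this bound is deterministic. We may again pass to the infimum. □

*Proof of Corollary 3.* Jensen's inequality, applied to $s\mapsto\phi(1/s)$ in (4), gives $\phi_U\le\phi$. Given a leaf allocation with $\sum_AT_A\le T/\omega$, set $T_U=\sum_{A\subseteq U}T_A$. Each leaf lies in at most $\omega$ nodes. Hence $\sum_UT_U\le T$, and

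$$\sum_U\mathsf p_U\phi(T_U)\le\sum_U\sum_{A\subseteq U}\mathsf p_A\phi(T_A)\le\omega\sum_A\mathsf p_A\phi(T_A).\qquad\square$$

*Proof of Corollary 4.* The Cauchy–Schwarz inequality in (4) gives $\phi_U(t)\le\sqrt{\bar c_U/t}+b_U/t$. Divide half of the budget in proportion to $\mathsf p_U^{2/3}\bar c_U^{\,1/3}$, and the other half in proportion to $\sqrt{\mathsf p_Ub_U}$. Bounding each of the two terms with its own half gives the result. □

*Proof of Corollary 5.* The dyadic boxes form $\omega=(q+1)^d\le(2q)^d$ layers, one for each vector of side lengths. An integer interval is the disjoint union of its maximal dyadic subintervals, of which there are at most $2q$. Taking products divides any box into at most $(2q)^d$ *pieces*.

Suppose a box is split at a threshold in coordinate $i$. Halve each of its pieces along coordinate $i$ until no part straddles the threshold. The resulting parts are exactly the pieces of the two children. By induction, the pieces of the leaves of any decision tree are the leaves of a binary tree of dyadic boxes.

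Make this tree a plan, with best-in-class targets and the common curve $\min\{1,\sqrt{c(\mathcal H)/m}\}$. Refining a partition does not increase its best-in-class risk. By Hölder's inequality, the pieces $A$ of $\mathcal X_k$ satisfy $\sum_A\mathsf p_A^{2/3}\le(2q)^{d/3}\mathsf p_k^{2/3}$. Theorem 2, Corollary 3 and (1) now give the claimed bound, with factor $O(\omega^3L^{5/2}(2q)^{d/2})$. □

## C Proof of the Lower Bound

We plant a weak signal in the leaves below one level of the tree. The signal in a leaf $A$ is almost invisible until the leaf receives a constant fraction of $m_A$ queries. The constraint in (4) then makes it unlikely that any planted leaf is noticed.

### C.1 Choice of parameters

Let $S=38400\,\omega T$, $\varepsilon=\mathcal E(S)$ and $\mu=\varepsilon/(2S)$. By (6), $\varepsilon\ge1/S$.

For each node $U$, the set $\{t>0:\mathsf p_U\phi_U(t)>\mu t\}$ is nonempty and bounded. Choose an element $t_U$ larger than half its supremum, so that $\mathsf p_U\phi_U(2t_U)\le2\mu t_U$. If $\sum_U2t_U\le S$, the allocation $(2t_U)$ would give $\varepsilon\le\mu S=\varepsilon/2$, which is false. So for some depth, the set $\mathcal U$ of nodes at that depth satisfies $\sum_{U\in\mathcal U}t_U>S/(2\omega)$.

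For each $U\in\mathcal U$, definition (4) provides sizes $m_A$ and numbers $\gamma_A\in[0,\phi_A(m_A)]$ with

$$\sum_{A\subseteq U}\frac{\mathsf p_A}{\mathsf p_U}\frac1{m_A}\le\frac1{t_U},\qquad\sum_{A\subseteq U}\mathsf p_A\gamma_A=\mu t_U.\tag{11}$$

For all other leaves, put $m_A=\infty$ and $\gamma_A=0$. The total signal $V=\sum_A\mathsf p_A\gamma_A\le1$ satisfies

$$V>\frac{\mu S}{2\omega}=\frac\varepsilon{4\omega}=19200\,\mu T.\tag{12}$$

Finally, let

$$k_A=\min\{T,\lfloor m_A/300\rfloor\},\qquad\zeta=\frac1{400\,\omega S}\le\frac V{100},\qquad\eta=2^{-\omega}\zeta.$$

Note that $\log(1/\eta)=O(\Lambda)$.

### C.2 Hypothesis sets and labels

Draw a sequence of independent, uniformly random functions $\mathcal X\to\{\pm1\}$. Let $\mathcal H_A$ consist of the first $M_A$ of them, where $M_A$ is the least number of the form $2^{2^j}$ that is at least $Qe^{\gamma_A^2k_A}$. For $Q\ge4$,

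$$\log M_A\le2(\log Q+\gamma_A^2k_A)\le2(\log Q+T).\tag{13}$$

Write $\langle h,h'\rangle_B$ for the average of $hh'$ over $B$.

**Lemma 9.** *Let $Q=\lceil e^{C_1\Lambda}\rceil$, with $C_1$ a large enough absolute constant. The sequence can be chosen so that:*

1. *For every region $B$, every leaf $A$, and all distinct $h,h'\in\mathcal H_A$, we have $|\langle h,h'\rangle_B|\le\eta$.*
2. *For every leaf $A$, all distinct points $x_1,\dots,x_k$ with $k\le k_A+1$, and all signs $y_1,\dots,y_k$,*

$$\frac1{M_A}\sum_{h\in\mathcal H_A}\prod_{i=1}^k\big(1+\gamma_Ah(x_i)y_i\big)\ge1-\eta.$$

*Proof.* Every region has at least $Q$ points. By Hoeffding's inequality, each inequality in the first item fails with probability at most $2e^{-Q\eta^2/2}$.

In the second item, the products are i.i.d. copies of a variable $W\ge0$ with $\mathbb EW=1$ and $\mathbb EW^2=(1+\gamma_A^2)^k\le e^{\gamma_A^2k_A+1}$. Chernoff's method, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, bounds the failure probability by

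$$\exp\Big(-\frac{M_A\eta^2}{2\,\mathbb EW^2}\Big)\le\exp\Big(-\frac{Q\eta^2}{2e}\Big).$$

By (13), the total number of inequalities is $\exp(O(T(\Lambda+\log Q)))$. Since $T\le e^\Lambda$ and $1/\eta=e^{O(\Lambda)}$, the union bound is less than one for large $C_1$. □

Fix such a sequence, with $C_1$ also large enough that $T/Q\le\eta$. By (13), only $O(\Lambda)$ of the sets $\mathcal H_A$ are distinct.

Now draw a random instance. Independently for each $U\in\mathcal U$, add a uniformly random string, modulo 2, to the bits that follow the prefix of $U$. Leave all other points fixed. This defines a placement $\pi$ with $\mathbb P[x\in\pi A]=\mathsf p_A/\mathsf p_U$ for all $x\in U$ and $A\subseteq U$.

Next, draw $h_A\in\mathcal H_A$ uniformly and independently for each leaf. Give each $x\in\pi A$ an independent label $y(x)\in\{\pm1\}$ with mean $\gamma_Ah_A(x)$. The labels are then held fixed.

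Let $\mathcal O$ be the event that

$$\big|\langle h,y\rangle_{\pi A}-\gamma_A1_{h=h_A}\big|\le2\eta\quad\text{for all leaves }A\text{ and all }h\in\mathcal H_A.\tag{14}$$

The first item of Lemma 9, Hoeffding's inequality and the same union bound give $\mathbb P(\mathcal O)\ge1-\eta$ for large $C_1$.

### C.3 The local learners have the required curves

We verify the size bound on $\mathcal H_A$ and, on the event $\mathcal O$, the first item of Theorem 6. Since $M_A\ge4$, (13) gives $c(\mathcal H_A)\le8(\log Q+\gamma_A^2k_A)$.

If $\gamma_A^2k_A\le\log Q$, then $c(\mathcal H_A)\le16\log Q\le C'\Lambda$ for large $C'$. Both claims follow from (3) and the assumed lower bound on $\phi_A$.

Otherwise, $m_A$ is finite, $\gamma_A\ge T^{-1/2}\ge8\eta$, and

$$c(\mathcal H_A)\le16\gamma_A^2k_A<\gamma_A^2m_A/16\le m_A\phi_A(m_A)^2.$$

This is the size bound. Since $R_B(h)=(1-\langle h,y\rangle_B)/2$, (14) shows that $h_A$ is best in class on $\pi A$, and that every other hypothesis has excess risk in $[\gamma_A/4,\gamma_A]$.

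- For $m\le m_A$, the excess risk of ERM is at most $\gamma_A\le\phi_A(m)$.
- For $m>m_A$, (3) makes it smaller than $\gamma_A/4$, and hence zero, with probability at least $1/2$.

### C.4 The learner recovers little of the signal

We may allow the learner to query arbitrary points of $\mathcal X$, since it can simulate the stream by itself. Labels are fixed, so we may assume that its queries are distinct.

Fix $U\in\mathcal U$. Its *null model* replaces the labels in $U$ by independent fair signs and leaves everything else unchanged. Condition on $\pi$, and consider any adaptive procedure that reads at most $k_A+1$ labels in each $\pi A\subseteq U$. Labels in different leaves are independent. By the second item of Lemma 9, each transcript of the procedure has at least $(1-\eta)^{2^\omega}\ge1-\zeta$ times its null probability. Therefore

$$\text{the true and null laws of the transcript are within total variation distance }\zeta.\tag{15}$$

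Let $n_U$ be the number of queries made in $U$, and put $s_U=t_U/2400$. Let $\mathcal G_U$ be the event that $n_U\le s_U$ and that each $\pi A\subseteq U$ receives at most $k_A$ queries.

**Probability that $\mathcal G_U$ fails.** If it fails, then either $n_U>s_U$, or some $\pi A$ receives more than $k_A$ of the first $\lfloor s_U\rfloor$ queries made in $U$. The latter requires $k_A<T$, in which case $k_A+1>m_A/300$.

In the null model, the queries are independent of the shift applied in $U$. By Markov's inequality and (11), the second event has null probability at most

$$\sum_{A\subseteq U}s_U\,\frac{\mathsf p_A}{\mathsf p_U}\,\frac{300}{m_A}\le\frac{300\,s_U}{t_U}=\frac18.$$

Given $\pi$, this event can be decided by running the learner and stopping just before the first offending query. So (15) applies, and

$$\mathbb P(\mathcal G_U^c)\le\frac{2400\,\mathbb En_U}{t_U}+\frac18+\zeta.\tag{16}$$

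**Correlation with the labels.** We split $\mathbb E\langle h_T,y\rangle_{\mathcal X}$ into four parts.

- Queried points contribute at most $T/Q\le\eta$.
- Unqueried points outside the nodes of $\mathcal U$ have independent fair labels, and contribute zero.
- For $x\in U\in\mathcal U$, consider the variable $1_{\mathcal G_U}1_{x\text{ unqueried}}\,h_T(x)y(x)$. Given $\pi$, it is computed by running the learner, returning $0$ just before any query that would violate $\mathcal G_U$, and finally reading $y(x)$. Its null mean is zero, so by (15) its true mean is at most $2\zeta$. These terms contribute at most $2\zeta$ in total.
- Given $\pi$, the planted hypotheses and the learner's transcript, an unqueried label in $\pi A$ has mean $\gamma_Ah_A(x)$. The same information determines whether $\mathcal G_U$ holds. By (11), the unqueried points of $U$ contribute at most $\mu t_U\,\mathbb P(\mathcal G_U^c)$ on the event $\mathcal G_U^c$.

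Adding these parts, and using (16), (12) and $\sum_Un_U\le T$, we obtain

$$\mathbb E\langle h_T,y\rangle_{\mathcal X}\le\eta+2\zeta+2400\,\mu T+\Big(\frac18+\zeta\Big)V\le\frac V4+4\zeta\le0.29\,V.$$

Thus $\mathbb ER(h_T)\ge\frac12-0.145V$ on average over the instance. Since $\mathbb P(\mathcal O)\ge1-\eta$, some instance in $\mathcal O$ has $\mathbb ER(h_T)\ge\frac12-0.145V-\eta$, where the expectation is now over the learner's randomness and the stream.

On that instance, (14) gives $\sum_A\mathsf p_Ar_A\le\frac12-\frac V2+\eta$. Therefore

$$\mathbb ER(h_T)-\sum_A\mathsf p_Ar_A\ge0.355\,V-2\eta\ge\frac V3\ge\frac{\mathcal E(S)}{12\,\omega}.$$

Because $\mathcal E$ is nonincreasing, taking $C'\ge38400$ completes the proof of Theorem 6. □
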